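\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The High Temperature Phase of Spread-Out Spin Glasses\\ up to the de Almeida--Thouless Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
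We consider Ising spin glasses on $\Zd$, $d\geq1$, with Gaussian couplings of finite range $W$ whose variance profile is a convolution square. Fix a temperature and an external field strictly inside the high temperature region of de Almeida and Thouless (AT). For every sufficiently large but fixed $W$, we prove that all boundary conditions that are independent of the couplings lead to the same pure Gibbs state. Its correlations decay exponentially, up to a logarithmic correction in the exponent. To leading order in $W$, the mean square of the two point function is the Green's function of a random walk whose killing rate vanishes on the AT line. In particular, the spin glass susceptibility is finite, and its limit as $W\to\infty$ diverges at the line.
\end{abstract}

\section{Introduction}

We study spins $\sigma_x\in\{-1,1\}$ on the lattice $\Zd$, $d\geq 1$, with random interactions of finite range. The range is described by an integer $W\geq2$ and a function $k:\Zd\to[0,\infty)$ such that
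\begin{equation}\label{eq:k}
\sum_x k_x=1,\qquad k_x=0\ \text{ for }|x|>W,\qquad k_x\leq \frac{K_0}{W^{d}},\qquad \sum_x|k_{x+e}-k_x|\leq \frac{K_0}{W}
\end{equation}
for all unit vectors $e$. Here $|\cdot|$ is the maximum norm and $K_0$ is a fixed constant. The couplings $g_{xy}=g_{yx}$, $x\neq y$, are independent centered Gaussians with
\begin{equation}\label{eq:S}
\E\, g_{xy}^2=tS_{xy},\qquad S_{xy}=\sum_z k_{x-z}k_{y-z}.
\end{equation}
An example is $S_{xy}=W^{-d}\prod_{i=1}^d(1-|x_i-y_i|/W)_+$. For a finite set $\Lambda\subset\Zd$ and a boundary condition $\tau\in\{-1,0,1\}^{\Lambda^c}$, the Gibbs measure $\mu_\Lambda^\tau$ on $\{-1,1\}^\Lambda$ has weights proportional to $e^{H_\Lambda^\tau}$, where
\begin{equation}\label{eq:H}
H^\tau_\Lambda(\sigma)=\sum_{\{x,y\}\cap\Lambda\neq\emptyset}g_{xy}\sigma_x\sigma_y+h\sum_{x\in\Lambda}\sigma_x
\end{equation}
and $\sigma=\tau$ outside of $\Lambda$. The parameter $t>0$ is the square of the inverse temperature, and $h\geq0$ is the external field.

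This is the spread-out, or Kac, version of the Edwards--Anderson model \cite{EA}. Its mean field counterpart is the Sherrington--Kirkpatrick (SK) model \cite{SK}. Let $Z$ be a standard Gaussian. For $h>0$, let $q$ be the unique solution of $q=\E\tanh^2(h+\sqrt{tq}Z)$, see \cite[Prop.~1.3.8]{Tal1}, and set $q=0$ for $h=0$. De Almeida and Thouless \cite{AT} predicted that the high temperature phase of the SK model is the region
\begin{equation}\label{eq:AT}
\alpha:=tA<1,\qquad\text{where}\qquad A=\E\sech^4(h+\sqrt{tq}Z).
\end{equation}
This is now a theorem. Replica symmetry is broken for $\alpha>1$ by a result of Toninelli \cite{Ton}, and Lopatto \cite{Lop} proved that it holds for $\alpha\leq1$. Kusuoka and Nakajima \cite{KN} obtained the optimal concentration of the overlap under \eqref{eq:AT}.

Much less is known about the role of the AT line in finite dimensions. Fr\"ohlich and Zegarli\'nski \cite{FZ} constructed the high temperature phase of spin glasses with square summable interactions, which in our setting corresponds to sufficiently small $t$. Franz and Toninelli \cite{FT} showed that the free energy converges to that of the SK model as $W\to\infty$, as does the local overlap distribution after a perturbation of the Hamiltonian. Hachem \cite{Hac} proved the replica symmetric formula for general profiles of small variances when $t<\log2$. For the nearest neighbor model in a Gaussian field, Aronow, Lopatto, Marinari and Parisi \cite{ALMP} identified the law of local overlaps as $d\to\infty$, at all temperatures. The last three works concern limits in which the number of neighbors diverges. They do not decide whether a fixed lattice model has one state or many, or whether its correlations are summable.

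Our aim is to answer these questions at fixed $W$ in the whole region \eqref{eq:AT}. We write $\|\mu-\mu'\|_B$ for the $\ell^1$ distance between the marginals of $\mu$ and $\mu'$ on a finite set $B$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:k}, \eqref{eq:S} and $\alpha<1$. There is $W_0=W_0(d,t,h,K_0)$ such that the following holds for $W\geq W_0$. There exists a random probability measure $\mu$ on $\{-1,1\}^{\Zd}$, which is a function of the couplings and almost surely an extremal Gibbs measure, such that
\begin{equation}\label{eq:main1}
\E\,\big\|\mu_\Lambda^\tau-\mu\big\|_{[-\rho,\rho]^d}\leq\exp\Big(-\frac{\rho}{W\log^{10}\rho}\Big)
\end{equation}
for all $\rho\geq W\log^{11}W$, all finite $\Lambda\supset[-2\rho,2\rho]^d\cap\Zd$ and all deterministic $\tau$. Moreover, for these $\rho$, the two point functions $m_{xy}=\mu(\sigma_x\sigma_y)-\mu(\sigma_x)\mu(\sigma_y)$ satisfy
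\begin{equation}\label{eq:main2}
\E\,m_{xy}^2\leq\exp\Big(-\frac{\rho}{W\log^{10}\rho}\Big)\qquad\text{if }|x-y|>2\rho.
\end{equation}
\end{theorem}

By conditioning, $\tau$ may also be random and independent of the couplings. By the Borel--Cantelli lemma, $\mu_{\Lambda_n}^{\tau_n}\to\mu$ almost surely for any sequence of such boundary conditions and any volumes $\Lambda_n\supset[-n,n]^d\cap\Zd$. This property is called weak uniqueness \cite{EEL}.

The starting point of this work is the dynamical approach of Adhikari, Brennecke, von Soosten and Yau \cite{ABSY} to the SK model with $N$ spins. For $t<\log2$, they derived TAP equations for the two point functions and deduced that $\E\,m_{ij}^2\approx N^{-1}tA^2/(1-\alpha)$. Thus the AT line appears as a singularity of the two point function. They also observed that their equations formally identify $(m_{ij})$ with the resolvent of a deformed Wigner matrix. On the lattice, the Wigner matrix becomes a random band matrix, and their heuristics suggest that
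\[
\E\,m_{xy}^2\approx A\delta_{xy}+\alpha\sum_{x'}S_{xx'}\,\E\,m_{x'y}^2 .
\]
The solution of this equation is the analogue of the diffusion profile of band matrices \cite{EKYY}. Our second result confirms it. We denote by $R_z=\sum_xk_{x-z}\sigma_x^1\sigma_x^2$ the local overlap of two configurations near $z$.

\begin{theorem}\label{thm:profile}
Under the assumptions of Theorem \ref{thm:main}, there is $C=C(d,t,h,K_0)$ such that
\begin{equation}\label{eq:profile}
\Big|\E\,m_{xy}^2-A\sum_{n\geq1}\alpha^n(S^n)_{xy}\Big|\leq CW^{-3d/2}
\end{equation}
for all $x\neq y$. Moreover, $\E\,\mu^{\otimes2}(|R_z-q|^p)\leq C_pW^{-dp/2}$ for all $p\geq2$.
\end{theorem}

The main term in \eqref{eq:profile} is of order $W^{-d}$ on the scale of the interaction. Combining the two theorems, we can sum over the whole lattice.

\begin{cor}\label{cor:chi}
Under the assumptions of Theorem \ref{thm:main}, the spin glass susceptibility is finite and
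\[
\sum_{y\in\Zd}\E\,m_{0y}^2=\frac{A}{1-\alpha}+O\big(W^{-d/2}\log^{12d}W\big).
\]
\end{cor}

The main term diverges as $\alpha\uparrow1$. Hence the AT line is the exact boundary of the high temperature region in which the susceptibility stays locally bounded as $W\to\infty$.

\begin{remark}
We make no claim for $\alpha\geq1$, where even the existence of a transition at fixed $W$ is disputed \cite{FH}. Our proof does not cover boundary conditions that are chosen after looking at the couplings in $\Lambda$. It uses the form \eqref{eq:S} of the variance profile, which excludes the nearest neighbor model. We expect that the logarithms in Theorem \ref{thm:main} can be removed.
\end{remark}

Let us describe the proof. As in \cite{ABSY}, we treat the strength of the couplings near a given site as a time variable, and we prove all estimates uniformly in the state of the spins on which we condition. To reach the AT line, however, we need the interpolation bounds of Guerra and Talagrand \cite{Gue,Tal}. Their errors are proportional to the volume, so by themselves they do not exclude a thin region of broken replica symmetry that extends across the system. We localize them by a version of the hole-filling argument from elliptic regularity \cite{Wid} and an induction on the interaction strength. This shows that the local overlap concentrates deep inside a cube, whatever the environment outside. A cavity expansion to all orders, in the style of Talagrand \cite[Ch.~1]{Tal1}, then shows that the influence of the environment is smaller than any power of $W$.

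It remains to turn a small influence into a decaying one. This is a finite size criterion in the spirit of Dobrushin and Shlosman \cite{DS}. The difficulty is that the failures of mixing in two distant cubes are not independent, since both depend on the Gibbs measure of the whole system. We decouple them by taking fractional moments, an idea that we borrow from localization theory \cite{AM}. A failure in one cube then acts on the other by tilting the law of the disorder with a small power of a ratio of partition functions. For this reason, we carry out the cavity expansion under such tilts.

Section \ref{sec:not} contains the notation. In Section \ref{sec:conc} we prove the concentration of the local overlap, and in Section \ref{sec:cav} we develop the cavity expansion. Theorem \ref{thm:main} is proved in Section \ref{sec:dec}, and Theorem \ref{thm:profile} and Corollary \ref{cor:chi} in Section \ref{sec:two}.

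\section{Notation}\label{sec:not}

We assume $\alpha<1$ from now on and take $W$ sufficiently large. Constants $C$ depend only on $d,t,h,K_0$, and further dependence is indicated by subscripts. A quantity is \emph{negligible} if it is $O(W^{-K})$ for every fixed $K$, uniformly in the systems under consideration. We write
\[
D=W^d,\qquad Q_z=R_z-q,\qquad B_r(y)=\{x\in\Zd:|x-y|\leq rW\},\qquad B_r=B_r(0).
\]
Thus radii are measured in units of $W$. For a cube $B=B_r(y)$ we set $B^+=B_{r+1}(y)$. Overlaps of replicas $\sigma^a,\sigma^b$ carry the superscript $ab$.

As in \cite{FT}, we write the interaction as a sum of mean field terms. Let $g^z_{xy}$ and $g^z_x$ be independent standard Gaussians, which we call the variables of the \emph{window} $z$, and set
\[
H_z(\sigma)=\sqrt{t/2}\sum_{x,y}\sqrt{k_{x-z}k_{y-z}}\,g^z_{xy}\sigma_x\sigma_y,\qquad H_z'(\sigma)=\sqrt{tq}\sum_x\sqrt{k_{x-z}}\,g_x^z\sigma_x.
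\]
These depend only on the spins in $B_1(z)$ and have covariances $tR_z^2/2$ and $tqR_z$. We define the couplings $g_{xy}$ as the off-diagonal coefficients of $\sum_zH_z$, which is consistent with \eqref{eq:S}. For a \emph{profile} $s\in[0,1]^{\Zd}$, let
\[
H_z^s=\sqrt{s_z}\,H_z+\sqrt{1-s_z}\,H_z'-\tfrac t4(1-q)^2s_z.
\]

A \emph{prior} for $B=B_r(y)$ is a nonzero function $\pi\geq0$ of the spins in a finite set containing $B_{r+2}(y)$, which does not depend on the spins in $B$. A profile and a prior define a \emph{system on $B$}, with partition function
\[
Z_\pi=Z_\pi(s)=\sum_\sigma\pi(\sigma)\exp\Big(\sum_{z\in B^+}H_z^s(\sigma)+h\sum_{x\in B}\sigma_x\Big)
\]
and Gibbs average $\langle\cdot\rangle_\pi$. The following two observations are used throughout.

\begin{itemize}
\item[1)] \emph{Restriction.} Let $B'\subset B$ be cubes. Conditionally on the variables of all windows outside of $(B')^+$, a system on $B$ is a system on $B'$, because the other terms can be absorbed into the prior. In the same way, $\mu_\Lambda^\tau$ is a system on $B_r(y)$ with $s\equiv1$ if $B_{r+2}(y)\subset\Lambda$.
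\item[2)] \emph{Cutting.} If $B_{j+1}\subset B$ and $s$ vanishes on the shell $B_{j+2}\setminus B_j$, then $Z_\pi=Z^{\rm in}Z_\pi^{\rm out}$. Here $Z^{\rm in}$ is the sum over the spins in $B_{j+1}$ and does not depend on $\pi$. The two factors involve disjoint sets of Gaussian variables.
\end{itemize}

A \emph{tilt of size $\beta$} on $B$ is a finite product
\[
T=\prod_iZ_{\pi_i}^{n_i},\qquad n_i\in\mathbb R,\qquad\sum_in_i=0,\qquad\sum_i|n_i|\leq\beta,
\]
where the $\pi_i$ are priors for $B$ and all factors have the same profile. We write $\tE X=\E[TX]/\E T$. Let $\langle\cdot\rangle_{ij}$ denote the product of $\langle\cdot\rangle_{\pi_i}$ and $\langle\cdot\rangle_{\pi_j}$. Since $tR_z^2/2-tqR_z=t(Q_z^2-q^2)/2$, Gaussian integration by parts gives
\begin{align}
\partial_{s_z}\E\log Z_\pi&=-\frac t4\,\E\langle Q_z^2\rangle_\pi\leq0,\label{eq:ibp1}\\
\partial_{s_z}\E\,T&=\frac t4\,\E\,T\Big[\sum_{i,j}n_in_j\langle Q_z^2\rangle_{ij}-\sum_in_i\langle Q_z^2\rangle_{ii}\Big].\label{eq:ibp2}
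\end{align}

Finally, a \emph{pair on $B$} is a random law $P$ of two replicas, with a common profile, of one of two kinds. In an \emph{independent} pair, they are drawn independently from $\langle\cdot\rangle_\pi$ and $\langle\cdot\rangle_{\pi'}$ for two priors $\pi,\pi'$. In a \emph{tied} pair, $\pi=\pi'=\sum_\tau\pi^\tau$ is a finite sum of priors. We then choose $\tau$ with probability $Z_{\pi^\tau}/Z_\pi$ and draw both replicas independently from $\langle\cdot\rangle_{\pi^\tau}$.

\section{Concentration of the Local Overlap}\label{sec:conc}

The goal of this section is the following estimate, which is uniform in the priors.

\begin{prop}\label{prop:conc}
For every $\eps>0$ there are $\ell_\eps$ and $C_\eps$ such that, for $W\geq C_\eps$, every pair $P$ on $B_{\ell_\eps}(z)$ satisfies
\[
\E\,P(|Q_z|>\eps)\leq e^{-D/C_\eps}.
\]
\end{prop}

We begin with a computation at a single site. For $|c|\leq q$ and $|b|\leq a\leq1-q$, let $Y,Y'$ be independent centered Gaussian vectors in $\mathbb R^2$ with covariances
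\begin{equation}\label{eq:cov}
t\begin{pmatrix}q&c\\c&q\end{pmatrix}\qquad\text{and}\qquad t\begin{pmatrix}a&b\\b&a\end{pmatrix}.
\end{equation}
Let $\E'$ be the expectation over $Y'$. Put $X_i=h+Y_i+Y_i'$, $F_0=\E\log2\cosh(h+\sqrt{tq}Z)$ and
\[
V(\lambda)=2\,\E\log\E'\Big(\sum_{\epsilon_1,\epsilon_2=\pm1}e^{\epsilon_1X_1+\epsilon_2X_2+\lambda\epsilon_1\epsilon_2}\Big)^{1/2}.
\]

\begin{lemma}\label{lm:site}
We have $V''\leq1$ and $\dd:=2F_0+ta-V(0)\geq0$. There is $\kappa=\kappa(t,h)<1$ such that
\[
|V'(0)-q|\leq\kappa\,(a+q-c)+C\sqrt{\dd}.
\]
\end{lemma}

\begin{proof}
Let $m\in[-1,1]$ be the $\lambda$-derivative of the logarithm of the inner sum. Then $V''$ is an average of $1-m^2$ plus half of a variance of $m$, so $V''\leq1$.

Write $Y'=\Sigma^{1/2}\zeta$ with $\zeta$ standard Gaussian. Given $Y$, let $P_i$ be the law of $\zeta$ reweighted by $\cosh X_i$, and let $\varrho=\int\sqrt{dP_1dP_2}\in[1/C,1]$. Since $\E'\cosh X_i=e^{ta/2}\cosh(h+Y_i)$, we have
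\[
\dd=-2\,\E\log\varrho,\qquad p:=V'(0)=\E\,\varrho^{-1}\int\tanh X_1\tanh X_2\sqrt{dP_1dP_2}.
\]
By Gaussian integration by parts, $p$ is a Lipschitz function of $(a,b,c)$.

Consider two extreme cases. If $a=0$, then $p=p_0(c):=\E\tanh(h+Y_1)\tanh(h+Y_2)$. Here $p_0(q)=q$, and $0\leq p_0'\leq\alpha$ by Cauchy--Schwarz. If $c=q$ and $b=a$, then $p=p_1(a)$, where
\[
p_1(a)=1-e^{-ta/2}\,\E\frac{\sech X_1}{\cosh(h+Y_1)},\qquad p_1'(a)=te^{-ta/2}\,\E\frac{\sech^3X_1}{\cosh(h+Y_1)},\qquad p_1(0)=q.
\]
We claim that $p_1'<1$ on $[0,1-q]$. The argument is due to Lopatto \cite[Section 5]{Lop}. We have $p_1'\leq t(1-p_1)\leq t(1-q)$, and the first inequality is strict if $h>0$. This settles the case $t(1-q)\leq1$, which includes $h=0$, since then $t=\alpha<1$.

Suppose that $t(1-q)>1$ and put $v=tq$. Then $h<v$. Indeed, otherwise
\[
q\geq\E\tanh^2(v+\sqrt vZ)\geq\frac v{1+v},
\]
which means $t(1-q)\leq1$. The second inequality says that the conditional expectation of a uniform sign observed in Gaussian noise has a smaller mean square error than the best linear estimator. Now the symmetrized density of $h+Y_1$, divided by $\cosh$, is a multiple of $f(x)=e^{-x^2/2v}\cosh(hx/v)/\cosh x$. Both $f$ and $\sech^3$ are even and decrease in $|x|$. For a centered Gaussian density $\varphi$, it follows that
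\[
\int f\sech^3-\int f\,(\varphi*\sech^3)=\frac12\iint\varphi(x-y)\big(f(x)-f(y)\big)\big(\sech^3x-\sech^3y\big)\,dx\,dy\geq0.
\]
Hence $p_1'\leq p_1'(0)=\alpha$. This proves the claim, and we set $\kappa=\max p_1'\in[\alpha,1)$.

If $h=0$, then $q=c=0$, and Cauchy--Schwarz gives $|p|\leq p_1(a)/\varrho\leq\kappa a+C\dd$. As $\dd$ is bounded, the lemma follows in this case.

Let $h>0$ and put $m_i=\tanh(h+Y_i)$. The mean of $\zeta$ under $P_i$ is $m_i\Sigma^{1/2}e_i$, and its second moment is bounded. By Cauchy--Schwarz,
\[
t\big[a(m_1^2+m_2^2)-2bm_1m_2\big]=\Big|\int\zeta\,(dP_1-dP_2)\Big|^2\leq C\int\big(\sqrt{dP_1}-\sqrt{dP_2}\big)^2\leq-2C\log\varrho.
\]
Thus $aq-bp_0(c)\leq C\dd$. The Hermite expansion of $\tanh(h+\sqrt{tq}Z)$ gives $p_0(c)=\sum_{j\geq0}w_j(c/q)^j$ with $w_j\geq0$, $\sum_jw_j=q$ and $w_0,w_1>0$. All terms of
\[
aq-bp_0(c)=\sum_jw_j\big(a-b(c/q)^j\big)
\]
are nonnegative, so $a-b$ and $a-bc/q$ are at most $C\dd$. Consequently
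\[
(a-b)+a(q-c)\leq C\dd.
\]
If $a\leq q-c$, this gives $|p-p_0(c)|\leq Ca\leq C\sqrt\dd$. Otherwise it gives $|p-p_1(a)|\leq C(q-c+a-b)\leq C\sqrt\dd$. The lemma follows from the bounds on $p_0'$ and $p_1'$.
\end{proof}

The next lemma is a two-replica Guerra--Talagrand bound \cite{Tal} with a spatially varying constraint. For the SK model, a bound of this kind is the starting point of \cite{KN}.

\begin{lemma}\label{lm:GT}
Let $s$ vanish on $B_{j+2}\setminus B_j$, let $v\in[-1,1]^{B_j}$ and $\delta\in(0,1)$. Let $Z^{(2)}$ be the part of $(Z^{\rm in})^2$ that comes from the configurations with $|R_z-v_z|\leq\delta$ for all $z\in B_j$. Then, for some $c_0=c_0(t,h)>0$,
\[
\E\log Z^{(2)}\leq2|B_{j+1}|F_0-c_0\sum_{z\in B_j}(v_z-q)^2+C\delta|B_j|.
\]
\end{lemma}

\begin{proof}
All sums over $z$ run over $B_j$, and all sums over $x$ over $B_{j+1}$. Let $c_z$ be the point of $[-q,q]$ closest to $v_z$, and set $b_z=v_z-c_z$ and $a_z=|b_z|$. Then $|v_z-q|=a_z+q-c_z$. For each $z,x$, take independent vectors $Y^{zx},Y'^{zx}$ as in \eqref{eq:cov}, with parameters $(a_z,b_z,c_z)$. In the Hamiltonian of the replica $i\in\{1,2\}$, replace $\sqrt{s_z}H_z(\sigma^i)-\frac t4(1-q)^2s_z$ by
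\[
\sqrt{\theta s_z}\,H_z(\sigma^i)-\tfrac t4(1-q)^2\theta s_z+\sqrt{(1-\theta)s_z}\sum_x\sqrt{k_{x-z}}\,\big(Y_i^{zx}+Y_i'^{zx}\big)\sigma_x^i.
\]
Call the resulting constrained sum $Z_\theta$, and let $\phi(\theta)=2\,\E\log\E'Z_\theta^{1/2}$. Then $\phi(1)=\E\log Z^{(2)}$.

Let $\mathsf Q^0_z$ be the $2\times2$ matrix with diagonal entries $q$ and off-diagonal entries $c_z$. Let $\mathsf Q^1_z$ be the one with entries $q+a_z$ and $v_z$. Gaussian integration by parts and completing the squares give
\begin{align*}
\phi'(\theta)=\frac t4\sum_zs_z\,\E\Big[&\big\langle\|\mathsf R_z-\mathsf Q_z^1\|^2\big\rangle-\tfrac12\big\langle\|\mathsf R'_z-\mathsf Q_z^1\|^2\big\rangle-\tfrac12\big\langle\|\mathsf R''_z-\mathsf Q_z^0\|^2\big\rangle\\
&-\tfrac12\big(\|\mathsf Q_z^1\|^2-\|\mathsf Q_z^0\|^2\big)-2(1-q)^2\Big].
\end{align*}
Here $\|\cdot\|$ is the Frobenius norm. The brackets are averages in which $Y'$ is reweighted by $Z_\theta^{1/2}$ and $(\sigma^1,\sigma^2)$ is drawn from the constrained Gibbs measure. The matrix $\mathsf R_z$ contains the overlaps of $(\sigma^1,\sigma^2)$ with itself. The matrices $\mathsf R_z'$ and $\mathsf R_z''$ contain its overlaps with a second sample that has the same $Y'$ or an independent $Y'$, respectively. The first term is at most $2(1-q-a_z)^2+2\delta^2$, and $\|\mathsf Q_z^1\|^2-\|\mathsf Q_z^0\|^2=8qa_z+4a_z^2$. Hence
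\[
\phi(1)\leq\phi(0)-t\sum_zs_za_z+C\delta^2|B_j|.
\]

At $\theta=0$, the site $x$ carries fields as in \eqref{eq:cov}, with parameters given by
\[
(\bar a_x,\bar b_x,q-\bar c_x)=\sum_zs_zk_{x-z}\,(a_z,b_z,q-c_z).
\]
Let $V_x$, $\dd_x$ and $p_x=V_x'(0)$ be the corresponding quantities of Lemma \ref{lm:site}, and put $\hat p_z=\sum_xk_{x-z}p_x$. We remove the constraints with multipliers $\lambda_z=v_z-\hat p_z\in[-2,2]$. This gives
\[
\phi(0)\leq\sum_xV_x\Big(\sum_zk_{x-z}\lambda_z\Big)-\sum_z\lambda_zv_z+2\delta|B_j|.
\]
We now use $V_x''\leq1$, the identity $\sum_x\bar a_x=\sum_zs_za_z$, and the fact that convolution with $k$ is a contraction on $\ell^2$. We obtain
\[
\phi(1)\leq2|B_{j+1}|F_0-\sum_x\dd_x-\tfrac12\|v-\hat p\|_2^2+C\delta|B_j|.
\]
Finally, $\bar a_x+q-\bar c_x\leq\sum_zk_{x-z}|v_z-q|$, so Lemma \ref{lm:site} yields
\[
\|\hat p-q\|_2\leq\kappa\|v-q\|_2+C\Big(\sum_x\dd_x\Big)^{1/2}.
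\]
Therefore $(1-\kappa)\|v-q\|_2\leq\|v-\hat p\|_2+C(\sum_x\dd_x)^{1/2}$, which completes the proof.
\end{proof}

We now place this estimate in an arbitrary environment. Define
\[
\cE_\ell=D^{-1}\sum_{z\in B_\ell}Q_z^2,\qquad\Delta_\ell(\pi)=D^{-1}\Big[\E\log Z_\pi\big(s\mathbf 1_{B_{2\ell}^c}\big)-\E\log Z_\pi(s)\Big]\geq0.
\]

\begin{lemma}\label{lm:hole}
There is $C_1=C_1(d,t,h,K_0)$ with the following property. Let $\ell\geq2$ be an integer, $r\geq2\ell+1$ and $\delta>0$. Let $P$ be a pair on $B_r$ with priors $\pi,\pi'$, and let $\Delta=\max\{\Delta_\ell(\pi),\Delta_\ell(\pi')\}$. If $W\geq C_{r,\delta}$, then
\[
\E\,P\big(\cE_\ell\geq C_1\Delta+C_1e^{-\ell/C_1}+\delta\big)\leq e^{-D/C_{r,\delta}}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:k}, we have $|R_z-R_{z'}|\leq dK_0|z-z'|/W$. Given $\delta'>0$, we can therefore divide all pairs of configurations into a number of classes $\cC$ that is independent of $W$, such that in each class $(R_z)_{z\in B_{2\ell}}$ is uniformly within $\delta'$ of a fixed function $v$ with values in $[-1,1]$. We write $\cE_j(v)=D^{-1}\sum_{z\in B_j}(v_z-q)^2$.

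For a tied pair, let $Z_\tau(\cC)$ be the part of $Z_{\pi^\tau}^2$ that comes from $\cC$. For an independent pair, let $\tau$ take a single value, and let $Z_\tau(\cC)$ be the corresponding part of $Z_\pi Z_{\pi'}$. In both cases,
\begin{equation}\label{eq:Psi}
P(\cC)\leq\exp\big(\tfrac12[\Psi-\log Z_\pi Z_{\pi'}]\big),\qquad\text{where}\qquad\Psi=2\log\sum_\tau Z_\tau(\cC)^{1/2}.
\end{equation}
We differentiate $\E\Psi$ as in the previous proof, with $\tau$ in the role of $Y'$. The terms involving a second sample are nonpositive, and so
\[
\partial_{s_z}\E\Psi\leq\frac t2\max_{\cC}Q_z^2.
\]
Fix $j\in\{\ell,\dots,2\ell-2\}$ and lower $s$ to zero on $B_{j+2}\setminus B_j$. After this cut, $\Psi\leq\log Z^{(2)}+\log Z_\pi^{\rm out}Z_{\pi'}^{\rm out}$. By \eqref{eq:ibp1},
\[
|B_{j+1}|F_0+\E\log Z_\pi^{\rm out}=\E\log Z_\pi\big(s\mathbf 1_{B_{j+2}^c}\big)\leq\E\log Z_\pi(s)+D\Delta,
\]
and the same holds for $\pi'$. Lemma \ref{lm:GT} thus gives, for the original profile,
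\begin{equation}\label{eq:cacc}
D^{-1}\E\big[\Psi-\log Z_\pi Z_{\pi'}\big]\leq2\Delta-c_0\cE_j(v)+\frac t2\big(\cE_{j+2}(v)-\cE_j(v)\big)+C\ell^d\delta'.
\end{equation}

If $\cE_{j+2}(v)>(1+c_0/t)\cE_j(v)$ for all these $j$, then $\cE_\ell(v)\leq Ce^{-\ell/C}$, because $\cE_{2\ell}(v)\leq C\ell^d$. Otherwise, we can choose $j$ so that the right side of \eqref{eq:cacc} is at most $2\Delta-c_0\cE_\ell(v)/2+C\ell^d\delta'$. Take $C_1$ large and then $\delta'$ small. For each class that meets the event in the statement, the first alternative is excluded, and the left side of \eqref{eq:cacc} is at most $-c_0\delta/8$. The function $\Psi-\log Z_\pi Z_{\pi'}$ is Lipschitz in the Gaussian variables with constant $C_r\sqrt D$. Gaussian concentration, \eqref{eq:Psi} and a union bound over the classes finish the proof.
\end{proof}

It remains to show that $\Delta_\ell$ is small. By \eqref{eq:ibp1}, it is itself an integral of overlap fluctuations. We close this circle by raising the interaction strength in small steps.

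\begin{proof}[Proof of Proposition \ref{prop:conc}]
For $\gamma\in[0,1]$ and integers $\ell,r\geq1$, let
\[
E_\gamma(\ell,r)=\limsup_{W\to\infty}\ \sup\ \E\langle\cE_\ell\rangle_\pi,
\]
where the supremum runs over all $k$ as in \eqref{eq:k} and all systems on $B_{\ell+r}$ with $s\leq\gamma$. By restriction, $E_\gamma$ is nonincreasing in $r$. Covering a cube by smaller ones gives
\[
E_\gamma(4\ell,r)\leq4^dE_\gamma(\ell,r),\qquad E_\gamma(\ell,r)\leq\ell^dE_\gamma(1,r).
\]
Call $\gamma$ good if $E_\gamma(1,r)$ decays faster than every power of $r$. The value $\gamma=0$ is good. Indeed, in this case the spins in $B_2$ are independent and $\E\langle\sigma^1_x\sigma_x^2\rangle=q$, so $E_0(1,r)=0$.

Let $\gamma$ be good and $\gamma<\gamma'\leq1$. Consider a system on $B_{4\ell+r}$ with $s\leq\gamma'$. We first lower $s$ to $\min\{s,\gamma\}$ on $B_{4\ell}$, and then to zero on $B_{2\ell}$. The final profile lies below $s\mathbf 1_{B_{2\ell}^c}$. During the second step, the restriction of the system to $B_{3\ell}$ has a profile bounded by $\gamma$. Hence \eqref{eq:ibp1} implies that, as $W\to\infty$,
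\[
\Delta_\ell(\pi)\leq\frac t4\Big[(\gamma'-\gamma)E_{\gamma'}(4\ell,r)+E_\gamma(2\ell,\ell)\Big]+o(1).
\]
Lemma \ref{lm:hole} now shows that
\[
E_{\gamma'}(\ell,r+3\ell)\leq4^{d-1}C_1t\,(\gamma'-\gamma)\,E_{\gamma'}(\ell,r)+C\ell^dE_\gamma(1,\ell)+Ce^{-\ell/C}.
\]
Suppose that $4^{d-1}C_1t(\gamma'-\gamma)\leq1/2$. Iterating $\ell$ times, starting from $E_{\gamma'}(\ell,1)\leq C\ell^d$, we find
\[
E_{\gamma'}(1,3\ell^2+\ell)\leq E_{\gamma'}(\ell,3\ell^2+1)\leq C\ell^dE_\gamma(1,\ell)+Ce^{-\ell/C}.
\]
Thus $\gamma'$ is good. The step size does not depend on $\gamma$, so $\gamma=1$ is good.

For all systems on $B_{3\ell}$ we therefore have $\Delta_\ell(\pi)\leq\frac t4E_1(2\ell,\ell)+o(1)$, and $E_1(2\ell,\ell)\to0$ as $\ell\to\infty$. By the Lipschitz continuity of $z\mapsto R_z$, the event $|Q_0|>\eps$ forces $\cE_\ell\geq1/C_\eps$ for all $\ell\geq1$. The proposition follows from Lemma \ref{lm:hole} with $\ell$ large and $\delta$ small.
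\end{proof}

\section{Cavity Expansion under Tilts}\label{sec:cav}

Fix a cube $B=B_r(y)$, a profile $s$ and a tilt $T=\prod_{i\in I}Z_{\pi_i}^{n_i}$ of size at most $1$. Some of the exponents may vanish. We distinguish an index $0\in I$ and fix a decomposition $\pi_0=\sum_\tau\pi^\tau$ into priors. Each replica is assigned a \emph{type} in $I\cup\{*\}$. Given $\tau$, the replicas are independent. Those of type $i$ are drawn from $\langle\cdot\rangle_{\pi_i}$, and those of type $*$ from $\langle\cdot\rangle_{\pi^\tau}$. For a function $F$ of finitely many replicas, let
\[
\nu[F]=\tE\sum_\tau\frac{Z_{\pi^\tau}}{Z_{\pi_0}}\,\langle F\rangle.
\]
We write $r_0=\log^5W$, $L=\lceil\log^2W\rceil$ and $\sigma_J=\prod_{x\in J}\sigma_x$.

\begin{prop}\label{prop:cav}
There is $\beta_0=\beta_0(d,t,h,K_0)\in(0,1]$ such that the following holds if $T$ has size $\beta_0$ and $r\geq r_0/8$.
\begin{itemize}
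\item[(a)] For all types, all $p\geq2$ and all $z\in B_{r/2}(y)$, we have $\nu[|Q_z^{12}|^p]\leq C_pD^{-p/2}$.
\item[(b)] Let $J\subset B_1(y)$ and $|J|\leq2$. A change of the types of the two replicas changes $\nu[\sigma_J^1\sigma_J^2]$ by a negligible amount.
\end{itemize}
\end{prop}

We absorb the ratio $Z_{\pi^\tau}/Z_{\pi_0}$ into the product $T$. That is, we set $n_*=1$ and replace $n_0$ by $n_0-1$, so that $\sum_in_i=0$ and $\sum_i|n_i|\leq3$. Suppose that replicas $1,\dots,m$ are given, of which $m_i$ have type $i$. With $n_i'=n_i-m_i$, define
\[
\ssum_{a<b}X^{ab}=\sum_{a<b\leq m}X^{ab}+\sum_{a\leq m}\sum_in_i'\,X^{a[i]}+\frac12\sum_{i,j}n_i'(n_j'-\delta_{ij})\,X^{[i][j]},
\]
where $[i]$ and $[j]$ are two distinct new replicas of the indicated types. If the $n_i$ were large positive integers, this would be the ordinary sum over all pairs in a collection with $n_i$ replicas of type $i$. We define $\sum^*_{b\neq a}$ in the same way. Starred sums are polynomials in the $n_i$. They therefore obey the counting identities of ordinary sums, with the total number of replicas equal to $\sum_in_i=0$. The absolute values of their coefficients add up to at most $C_m$.

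For $x\in B$, put $S^s_{xx'}=\sum_zs_zk_{x-z}k_{x'-z}\leq C/D$ and
\begin{equation}\label{eq:U}
U_x^{ab}=\sum_zs_zk_{x-z}Q_z^{ab}-S^s_{xx}\sigma_x^a\sigma_x^b.
\end{equation}
This quantity does not depend on the spins at $x$. Given $Z$, let $\epsilon^1,\epsilon^2,\dots$ be independent signs with mean $\tanh(h+\sqrt{tq}Z)$. An overline denotes the expectation over $Z$ and these signs.

\begin{lemma}\label{lm:SD}
Let $x\in B$, and let $F$ and $\varphi$ be functions of $m$ replicas. Assume that $F$ does not depend on the spins at $x$, that $\varphi$ depends only on them, and that $|\varphi|\leq2$. For every $M\geq1$,
\begin{equation}\label{eq:SD}
\Big|\nu[F\varphi]-\sum_{j<M}\nu[FP_j]\Big|\leq C_{m,M}\max_{a\neq b}\nu\big[|F|\,|U_x^{ab}|^M\big],
\end{equation}
where the maximum includes new replicas of all types. Here $P_j$ is a homogeneous polynomial of degree $j$ in the $U_x^{ab}$, possibly involving new replicas. Its coefficients depend on $\varphi$, the types and the exponents, but not on the priors, and their absolute values add up to at most $C_{m,j}$. Moreover,
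\[
P_0=\overline{\varphi(\epsilon)},\qquad P_1=t\ssum_{c<d}\overline{\varphi(\epsilon)(\epsilon^c\epsilon^d-q)}\;U_x^{cd}.
\]
\end{lemma}

\begin{proof}
The terms of the Hamiltonian that involve $\sigma_x$ are $\sigma_x(h+f(\sigma))$. Here $f$ is a Gaussian field, independent of all other terms, with $\E f(\sigma^a)f(\sigma^b)=t(q+U_x^{ab})$. Replace $f$ by $\sqrt\theta f+\sqrt{(1-\theta)tq}\,Z$ in all partition functions and Gibbs averages, but keep the normalization $\E T$ fixed. This defines $\nu_\theta$ with $\nu_1=\nu$. For any function $G$ of the replicas, Gaussian integration by parts gives
\[
\frac{d}{d\theta}\nu_\theta[G]=t\ssum_{a<b}\nu_\theta\big[G\,\sigma_x^a\sigma_x^bU_x^{ab}\big].
\]
The diagonal terms have cancelled, because $U_x^{aa}$ is constant and $\sum_in_i=0$. For $G\geq0$, Gronwall's inequality yields $\nu_\theta[G]\leq C\nu[G]$, with $C$ depending on the number of replicas in $G$.

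At $\theta=0$, the site $x$ contributes the factor $(2\cosh(h+\sqrt{tq}Z))^{\sum_in_i}=1$ to the tilt. Hence, under $\nu_0$, the spins at $x$ are independent of the other spins and distributed as the $\epsilon^a$. Taylor's formula at $\theta=0$ now gives an expansion of the form \eqref{eq:SD}, with $\nu_0$ instead of $\nu$ in the sum over $j$. For $\varphi=1$ its leading term is $\nu_0[F]$. It therefore expresses $\nu_0[F]$ as $\nu[F]$ plus terms of higher degree in $U_x$. Substituting this repeatedly, we obtain \eqref{eq:SD} and the stated formulas for $P_0$ and $P_1$.
\end{proof}

For $\varphi=\sigma_x^a\sigma_x^b-q$ we have $P_0=0$ and $P_1=(\cM U_x)^{ab}$, where
\begin{equation}\label{eq:M}
(\cM X)^{ab}=t\Big[AX^{ab}+A'\Big(\ssum_{c\neq a}X^{ac}+\ssum_{c\neq b}X^{bc}\Big)+A''\ssum_{c<d}X^{cd}\Big].
\end{equation}
With $q_4=\E\tanh^4(h+\sqrt{tq}Z)$, the constants are $A=1-2q+q_4$, $A'=q-q_4$ and $A''=q_4-q^2$. The next lemma inverts the resulting linear system.

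\begin{lemma}\label{lm:lin}
Let $X_z^{ab}$ be numbers indexed by pairs of distinct replicas, where all but $m$ of the replicas matter only through their types. Assume that $|X_z^{ab}|\leq1$, and define $Y_z$ by
\[
X_z=\cM\sum_{z'}S_{zz'}s_{z'}X_{z'}+Y_z.
\]
Then $\max_{a,b}|X_z^{ab}|\leq C_m\max_{z'\in B_{6L}(z)}\max_{a,b}|Y_{z'}^{ab}|$, up to a negligible error.
\end{lemma}

\begin{proof}
Put $X^a=\sum^*_{b\neq a}X^{ab}$, $X^\bullet=\sum^*_{a<b}X^{ab}$ and $\alpha'=t(A-2A')$. The counting identities with zero replicas give
\[
(\cM X)^\bullet=\alpha'X^\bullet,\qquad(\cM X)^a=\alpha'X^a+t(2A'-A'')X^\bullet.
\]
Together with \eqref{eq:M}, this is a triangular system with diagonal entries $\alpha',\alpha',\alpha$.

We have $\alpha'\leq\alpha$, with equality if $h=0$. For $h>0$, note that $\alpha'=tf'(tq)$, where $f(v)=\E\tanh^2(h+\sqrt vZ)$. The function
\[
\sqrt vf(v)=(2\pi)^{-1/2}\int\tanh^2(x)\,e^{-(x-h)^2/2v}\,dx
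\]
is increasing, and $f(tq)=q$. Hence $\alpha'\geq-1/2$. The matrix $(S_{zz'}s_{z'})$ is substochastic and has range $2W$. We iterate the equations for $X^\bullet$, $X^a$ and $X^{ab}$ in this order, $L$ times each. The remainder is at most $C_m\max\{\alpha,1/2\}^L$, which is negligible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cav}]
\emph{Step 1: Exponential tails.} Any two replicas form an independent or a tied pair $P$. Let $\eps>0$, assume that $B_{\ell_\eps}(z)\subset B$, and condition on the windows outside of $B_{\ell_\eps+1}(z)$. If $T$ has size $\beta_0$, then $\log T$ is Lipschitz in the remaining variables with constant $C_\eps\beta_0\sqrt D$. By Gaussian concentration, $\E T^2\leq e^{C_\eps\beta_0^2D}(\E T)^2$ conditionally. Cauchy--Schwarz and Proposition \ref{prop:conc} show that, if $\beta_0$ is small in terms of $\eps$,
\begin{equation}\label{eq:tail}
\nu\big[\mathbf 1\{|Q_z^{12}|>\eps\}\big]=\tE\,P(|Q_z|>\eps)\leq e^{-D/C_\eps}.
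\end{equation}

\emph{Step 2: Proof of (a).} Fix an integer $p\geq1$. Let $M(r')$ be the maximum of $\nu[(Q_z^{12})^{2p}]$ over $z\in B_{r'}(y)$ and all types. For such a $z$, put $F=(Q_z^{12})^{2p-1}$ and $X_{z'}^{ab}=\nu[FQ_{z'}^{ab}]$. We write
\[
Q_{z'}^{ab}=\sum_xk_{x-z'}(\sigma_x^a\sigma_x^b-q).
\]
Removing the site $x$ from $Q_z^{12}$ changes $F$ by at most $C_pD^{-1}(|Q_z^{12}|+D^{-1})^{2p-2}$. After this replacement, we apply Lemma \ref{lm:SD} with $M=2$ and insert \eqref{eq:U}. Since $\sum_xk_{x-z}k_{x-z'}=S_{zz'}$, we arrive at the system of Lemma \ref{lm:lin}, with
\[
|Y_{z'}^{ab}|\leq C\max_{z''\in B_2(z')}\max_{c,d}\nu\big[|Q_z^{12}|^{2p-1}(Q_{z''}^{cd})^2\big]+C_pD^{-1}\nu\big[(|Q_z^{12}|+D^{-1})^{2p-2}\big].
\]
The first constant does not depend on $p$, because $F$ involves only two replicas. By Lemma \ref{lm:lin}, \eqref{eq:tail} and H\"older's inequality, for $r'\leq3r/4$,
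\[
M(r')\leq C\eps M(r'+7L)+C_pD^{-1}M(r')^{1-1/p}+C_pD^{-p}.
\]
We now fix $\eps$ so that $C\eps\leq1/4$. This determines $\beta_0$, independently of $p$. By Young's inequality, $M(r')\leq\frac12M(r'+7L)+C_pD^{-p}$. Since $7L^2\leq r/4$, we may iterate $L$ times, starting from $r'=r/2$. This proves (a).

\emph{Step 3: Proof of (b).} Let $\nu^\circ$ be defined like $\nu$, with the same types and exponents, but with all priors equal to $\pi_0$ and a single value of $\tau$. Then $\nu^\circ=\E\langle\cdot\rangle_{\pi_0}$ does not see the types. Part (a) applies to $\nu^\circ$, and Lemma \ref{lm:SD} holds for $\nu$ and $\nu^\circ$ with the same polynomials.

A \emph{monomial of degree $p$} is a function $G=\psi\prod_{i=1}^pQ_{z_i}^{a_ib_i}$, where $\psi$ is a product of finitely many spins $\sigma_x^a$. We prove by induction on $M\geq0$ that
\begin{equation}\label{eq:ind}
\big|(\nu-\nu^\circ)[G]\big|\leq CD^{-(p+M)/3}
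\end{equation}
for all monomials whose sites $z_i$ and $x$ lie in $B_{r/2-10ML}(y)$. In this step, $C$ may depend on $M$, $p$ and the number of factors of $\psi$. The case $M=0$ follows from (a), and (b) follows from \eqref{eq:ind} with $p=0$ and $M$ large.

Assume \eqref{eq:ind} for $M$. First let $p\geq1$, and write $G=FQ_z^{ab}$, where $F$ has degree $p-1$. Put $X_{z'}^{cd}=(\nu-\nu^\circ)[FQ_{z'}^{cd}]$ and expand $Q_{z'}^{cd}$ as a sum over $x$, as in Step 2. Suppose that $x$ does not occur in $\psi$. In each overlap in $F$, we separate the contribution of $x$, which has a coefficient of size $O(1/D)$. We apply Lemma \ref{lm:SD} to each resulting term, to such a high order that, by (a), the remainders are $O(D^{-(p+M+1)/3})$. Then we express everything again through the full overlaps and the spins at $x$.

The linear term $\cM\sum_{z''}S_{z'z''}s_{z''}X_{z''}$ arises as in Step 2. Every other term is $\nu-\nu^\circ$ applied to a monomial of some degree $p'$. The coefficients of these terms add up to $O(D^{-l})$, where
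\[
\text{either}\quad l=0\ \text{ and }\ p'\geq p+1,\qquad\text{or}\quad l\geq1\ \text{ and }\ p'\geq p-1-l.
\]
The boundedly many sites $x$ that occur in $\psi$ have weight $k_{x-z'}\leq C/D$. Their contributions, both to $X_{z'}$ and to the linear term, are therefore of the second kind with $l=1$. In all cases $3l+p'\geq p+1$. By the induction hypothesis, the source term in Lemma \ref{lm:lin} is $O(D^{-(p+M+1)/3})$, and hence so is $X_z^{ab}$.

If $p=0$, we apply Lemma \ref{lm:SD} at one of the sites of $\psi$. This replaces the spins at that site by a constant, up to a remainder and terms with $p'\geq1$ or $l\geq1$. We repeat this at the other sites and use $(\nu-\nu^\circ)[1]=0$. This completes the induction.
\end{proof}

\section{Decay of Correlations}\label{sec:dec}

For a cube $B$, let $\mu_B^\sigma$ be the conditional law of the spins in $B$, given that they agree with $\sigma$ outside. It depends on the profile, but not on the prior. Let $\mu_B^+$ correspond to $\sigma\equiv1$. We measure the influence of the boundary by
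\[
\xi_{y,r}(\sigma)=\big\|\mu^\sigma_{B_r(y)}-\mu^+_{B_r(y)}\big\|_{B_1(y)}\in[0,2],\qquad r\geq1.
\]
This function depends only on the spins in $B_{r+2}(y)$ and the windows in $B_{r+1}(y)$. If $\mu_\pi$ is the Gibbs measure of a system on a cube containing $B_r(y)$, then
\begin{equation}\label{eq:xi}
\big\|\mu_\pi-\mu^+_{B_r(y)}\big\|_{B_1(y)}\leq\langle\xi_{y,r}\rangle_\pi,\qquad\big\|\mu^\sigma_{B_r(y)}-\mu_\pi\big\|_{B_1(y)}\leq\xi_{y,r}(\sigma)+\langle\xi_{y,r}\rangle_\pi.
\end{equation}
Set $\eta=\beta_0/8$ and
\[
u(r)=\sup\E\langle\xi_{0,r}\rangle_\pi^\eta,\qquad w(r,\beta)=\sup\tE\langle\xi_{0,r}\rangle_\pi.
\]
The first supremum runs over all systems on $B_r$. The second runs over all systems on $B_{3r}$ and all tilts of size $\beta$ on $B_{3r}$ with the same profile. We first treat the initial scale.

\begin{lemma}\label{lm:init}
For $r_0\leq r\leq11r_0$, both $u(r)$ and $w(r,\beta_0)$ are negligible.
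\end{lemma}

\begin{proof}
By restriction and Jensen's inequality, it suffices to show that $\tE\langle\xi_{0,r}\rangle_\pi$ is negligible for every system and every tilt $T$ of size $\beta_0$ on $B_r$. Multiply $s$ by $\theta\in[0,1]$ on the shell $B_{r/2+2}\setminus B_{r/2}$, both in the system and in the tilt. At $\theta=0$, the spins in $B_1$ are independent of those outside of $B_r$, and their law $\mu^\circ$ does not depend on the prior. Define
\[
X_\theta(\pi)=\big\langle\|\mu^\sigma_{B_r}-\mu^\circ\|_{B_1}\big\rangle_\pi=\max_\psi\,\langle\psi-\mu^\circ\psi\rangle_\pi.
\]
The maximum runs over the functions $|\psi|\leq1$ of the spins in $B_1$ and outside of $B_r$, and $\mu^\circ\psi$ is the average over the former. We have $X_0(\pi)=0$. Moreover, $\langle\xi_{0,r}\rangle_\pi\leq X_1(\pi)+X_1(\pi^+)$, where $\pi^+$ is the prior that fixes all spins outside of $B_r$ to be $1$.

Up to a constant, the $\theta$-derivative of the Hamiltonian is a sum of at most $W^C$ terms $c_\theta g\,\sigma_J$. Here $g$ is a variable of a window $z$ in the shell, $J\subset B_1(z)$, $|J|\leq2$, and $|c_\theta|\leq C(\theta(1-\theta))^{-1/2}$. The cube $B'=B_{r/8}(z)$ lies in $B_r\setminus B_1$. Conditioning on the spins outside of $B'$, we see that such a term contributes at most
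\[
2|c_\theta g|\,\big\langle|\mu_{B'}^\sigma(\sigma_J)-\langle\sigma_J\rangle_\pi|\big\rangle_\pi
\qquad\text{and}\qquad
|c_\theta g|\sum_i|n_i|\,\big|\langle\sigma_J\rangle_{\pi_i}-\langle\sigma_J\rangle_\pi\big|
\]
to $|\partial_\theta X_\theta(\pi)|$ and $|\partial_\theta\log T|$, respectively.

We apply Proposition \ref{prop:cav}(b) on $B'$, with $\pi$ as the distinguished prior, decomposed according to the spins outside of $B'$. The quantities
\[
\tE\big\langle(\mu_{B'}^\sigma(\sigma_J)-\langle\sigma_J\rangle_\pi)^2\big\rangle_\pi\qquad\text{and}\qquad\tE\big(\langle\sigma_J\rangle_{\pi_i}-\langle\sigma_J\rangle_\pi\big)^2
\]
are sums of differences of $\nu[\sigma_J^1\sigma_J^2]$ for different types, so they are negligible. Also $\tE g^2\leq C$, since $|\partial_g\log T|\leq C$. By Cauchy--Schwarz,
\[
|\partial_\theta\E T|+|\partial_\theta\E[TX_\theta(\pi)]|\leq\frac{\delta_W}{\sqrt{\theta(1-\theta)}}\,\E T
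\]
for almost every $\theta$, with a negligible $\delta_W$. Integrating over $\theta$ shows that $\tE X_1(\pi)$ is negligible for every prior $\pi$.
\end{proof}

The next lemma shows that mixing on one scale allows us to remove a tilt on the next.

\begin{lemma}\label{lm:transfer}
Let $r\geq r_0$, $0<\theta\leq\eta$ and $\beta+2\theta\leq1$. Assume that $w(r,\beta+2\theta)\leq(rW)^{-C}$ for a sufficiently large constant $C$, and put $r'=11r$. Then, for all systems and all tilts of size $\beta$ on $B_{3r'}$,
\[
\tE\langle\xi_{0,r'}\rangle_\pi^\theta\leq e^2u(r')^{\theta/\eta}.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_{0,r'}$ and $\Phi=T\langle\xi\rangle_\pi^\theta=TZ_{\pi\xi}^\theta Z_\pi^{-\theta}$. Let $z\in B_{2r'+2}\setminus B_{2r'}$. The cube $B_{3r}(z)$ lies in $B_{3r'}$ and is far from the spins and windows on which $\xi$ depends. Condition on the windows outside of $B_{3r+1}(z)$. Then $\Phi$ either vanishes identically or is a tilt of size $\beta+2\theta$ on $B_{3r}(z)$.

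We apply \eqref{eq:ibp2} to $\Phi$. By \eqref{eq:xi}, each $\langle Q_z^2\rangle_{ij}$ differs from the average of $Q_z^2$ under $(\mu^+_{B_r(z)})^{\otimes2}$ by at most $4\langle\xi_{z,r}\rangle_{\pi_i}+4\langle\xi_{z,r}\rangle_{\pi_j}$. The common value cancels, because the exponents add up to zero. Hence
\[
|\partial_{s_z}\E\Phi|\leq Cw(r,\beta+2\theta)\,\E\Phi,
\]
and the same bound holds for $T$ in place of $\Phi$. By assumption, lowering $s$ to zero on the whole shell changes $\E\Phi$ and $\E T$ by factors in $[1/e,e]$. After this cut, $Z^{\rm in}$ cancels from $T$, whereas $\langle\xi\rangle_\pi$ depends only on the inner system. The two are then independent, and Jensen's inequality gives the claim.
\end{proof}

We now show that, for the boundary to influence the center of a cube, mixing has to fail in two separate places.

\begin{lemma}\label{lm:cut}
Let $r\geq r_0$, $R\geq11r$, $R'=R-10r$ and $N\geq RW$. Consider a system on $B_R$. Let $\mu^\circ$ be the law of the inner spins after $s$ has been lowered to zero on $\mathcal S=B_{R-5r+2}\setminus B_{R-5r}$. There are at most $N^C$ deterministic profiles $s^j$ and sites $z_j\in\mathcal S$ such that, with probability at least $1-e^{-N}$,
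\begin{align}
\big\langle\|\mu^\sigma_{B_R}-\mu^\circ\|_{B_{R'}}\big\rangle_\pi&\leq C\sum_j\langle\xi_{z_j,r}\rangle_j,\label{eq:cut1}\\
\big\langle\|\mu^\sigma_{B_R}-\mu^\circ\|_{B_1}\big\rangle_\pi&\leq C\sum_j\Big[\langle\xi_{0,R'}\,\xi_{z_j,r}\rangle_j+\langle\xi_{0,R'}\rangle_j\langle\xi_{z_j,r}\rangle_j\Big].\label{eq:cut2}
\end{align}
In the $j$-th term, the average and the functions $\xi$ refer to the profile $s^j$ and the prior $\pi$.
\end{lemma}

\begin{proof}
With probability at least $1-e^{-N}$, all variables of the windows in $\mathcal S$ are bounded by $N$. We lower $s$ to zero on $\mathcal S$, one site at a time, in steps of size at most $N^{-C}$. This gives profiles $s=s^0,s^1,\dots,s^J$, where $s^{j-1}$ and $s^j$ differ only at $z_j$. If $C$ is large, the ratio $O_j$ of the Boltzmann weights before and after step $j$ takes values in $[1/e,e]$ on our event. It depends only on the spins in $B_1(z_j)$, and for every function $\phi$,
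\begin{equation}\label{eq:step}
\langle\phi\rangle_{j-1}-\langle\phi\rangle_j=\frac{\langle\phi\,(O_j-\langle O_j\rangle_j)\rangle_j}{\langle O_j\rangle_j}.
\end{equation}

Let $\Omega=B_{R'}$ for \eqref{eq:cut1} and $\Omega=B_1$ for \eqref{eq:cut2}, and let $\mu_j$ be the law of the spins in $\Omega$ under $\langle\cdot\rangle_j$. We take $\phi=\psi-\mu_j\psi$, where $|\psi|\leq1$ depends on the spins in $\Omega$ and outside of $B_R$. Condition on the spins outside of $B_{R'}\cup B_r(z_j)$. The two cubes are then independent. By \eqref{eq:xi}, the conditional expectation of $O_j-\langle O_j\rangle_j$ is at most $e(\xi_{z_j,r}+\langle\xi_{z_j,r}\rangle_j)$ in absolute value. That of $\phi$ is at most $2$, and it is at most $\xi_{0,R'}+\langle\xi_{0,R'}\rangle_j$ if $\Omega=B_1$. Thus \eqref{eq:step} is bounded by a constant times the $j$-th term in \eqref{eq:cut1} or \eqref{eq:cut2}. Call this bound $\eps_j$.

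Choosing $\psi$ to depend only on the spins in $\Omega$, we get $\|\mu_{j-1}-\mu_j\|_\Omega\leq\eps_j$. Let $X_j=\langle\|\mu_{B_R}^\sigma-\mu_j\|_\Omega\rangle_j$, with the conditional law taken for the profile $s^j$. Maximizing over all $\psi$, we get $X_{j-1}\leq X_j+2\eps_j$. Finally, $X_J=0$ and $\mu_J=\mu^\circ$ on $\Omega$. The left sides of \eqref{eq:cut1} and \eqref{eq:cut2} are therefore at most $3\sum_j\eps_j$.
\end{proof}

\begin{prop}\label{prop:decay}
For sufficiently large $W$ and all $R\geq r_0$,
\[
u(R)\leq C\exp\big(-R/\log^9(RW)\big).
\]
\end{prop}

\begin{proof}
Call a scale $r\geq r_0$ \emph{decoupling} if $\tE\langle\xi_{0,r}\rangle_\pi^\eta\leq e^2u(r)$ for all systems and all tilts of size $2\eta$ on $B_{3r}$. We claim that for such $r$, and for $R\geq11r$ and $N\geq RW$,
\begin{equation}\label{eq:rec}
u(R)\leq N^Cu(r)\,u(R-10r)+Ce^{-N}.
\end{equation}
Indeed, $\langle\xi_{0,R}\rangle_\pi$ is at most the sum of the left sides of \eqref{eq:cut2} for the priors $\pi$ and $\pi^+$. Since $x\mapsto x^\eta$ is subadditive, it suffices to bound the $\eta$-th moment of each term on the right side of \eqref{eq:cut2}. Fix $j$ and abbreviate $\xi=\xi_{0,R'}$ and $\xi'=\xi_{z_j,r}$. With $T=\langle\xi\rangle_\pi^\eta=Z_{\pi\xi}^\eta Z_\pi^{-\eta}$, all taken at the profile $s^j$, we have
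\[
\langle\xi\xi'\rangle_\pi^\eta=T\langle\xi'\rangle_{\pi\xi}^\eta,\qquad\langle\xi\rangle_\pi^\eta\langle\xi'\rangle_\pi^\eta=T\langle\xi'\rangle_\pi^\eta.
\]
The cube $B_{3r}(z_j)$ lies in $B_R$ and is far from the spins and windows on which $\xi$ depends. Conditionally on the windows outside of $B_{3r+1}(z_j)$, the factor $T$ thus vanishes or is a tilt of size $2\eta$ on this cube. Both expectations are therefore at most $e^2u(r)\,\E T\leq e^2u(r)u(R')$. This proves \eqref{eq:rec}.

For $n\geq1$, let
\[
r_n=11^nr_0,\qquad\theta_n=(2/3)^n\eta,\qquad\beta_n=\beta_{n-1}-2\theta_n.
\]
Then $\beta_n\geq\beta_0-4\eta=4\eta$. Fix $C_2$ larger than the exponents $C$ in Lemma \ref{lm:transfer} and in \eqref{eq:rec}, and then fix $K$ large in terms of $C_2$. For sufficiently large $W$, we show by induction on $n\geq1$ that
\begin{equation}\label{eq:ms}
w(r_{n-1},\beta_{n-1})\leq(r_{n-1}W)^{-C_2},\qquad u(r_n)\leq(r_nW)^{-C_2}W^{-K2^n}.
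\end{equation}
The case $n=1$ is Lemma \ref{lm:init}. Assume \eqref{eq:ms} for $n$. We apply Lemma \ref{lm:transfer} with $(\beta,\theta)=(\beta_n,\theta_n)$. Since $\xi\leq2$, it gives
\[
w(r_n,\beta_n)\leq Cu(r_n)^{(2/3)^n}\leq CW^{-K(4/3)^n}\leq(r_nW)^{-C_2},
\]
where we used $r_nW\leq11^nW^2$ and the choice of $K$. The same lemma with $(\beta,\theta)=(2\eta,\eta)$ shows that $r_n$ is decoupling. Hence \eqref{eq:rec} gives
\[
u(r_{n+1})\leq(r_{n+1}W)^Cu(r_n)^2+Ce^{-r_{n+1}W},
\]
which implies the second bound in \eqref{eq:ms} for $n+1$. In particular, all $r_n$ with $n\geq1$ are decoupling.

Now let $R\geq r_0$ and $N=RW$. Choose the smallest $n\geq1$ with $2^n\geq\log N$. Then $N^Cu(r_n)\leq1/e$ by \eqref{eq:ms}, and $r_n\leq11(\log N)^{17/2}$ because $\log_211<7/2$. For $11r_n\leq R_1\leq R$, the bound \eqref{eq:rec} reads
\[
u(R_1)\leq e^{-1}u(R_1-10r_n)+Ce^{-N}.
\]
Iterating this and using $u\leq2$, we obtain $u(R)\leq Ce^{-R/(10r_n)}+Ce^{-N}$, which proves the proposition.
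\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\rho\geq W\log^{11}W$. We apply \eqref{eq:cut1} with $R=2\rho/W-2$, $r=\rho/(12W)$ and $N=2\rho$. Then $B_{R'}$ contains $\Omega=[-\rho,\rho]^d\cap\Zd$, and $\mu_\Lambda^\tau$ is a system on $B_R$ with $s\equiv1$. The measure $\mu^\circ$ depends neither on $\Lambda$ nor on $\tau$. Since $\E\langle\xi_{z_j,r}\rangle_j\leq2u(r)$, Proposition \ref{prop:decay} gives
\begin{equation}\label{eq:final}
\E\,\mu_\Lambda^\tau\big(\|\mu_{B_R}^\sigma-\mu^\circ\|_\Omega\big)\leq\rho^C\exp\Big(-\frac{\rho}{12W\log^9\rho}\Big)+2e^{-2\rho}\leq\frac12\exp\Big(-\frac{\rho}{W\log^{10}\rho}\Big).
\end{equation}
In the last step we used that $\rho/(W\log^{10}\rho)$ is large when $W$ is large.

By convexity, the same bound holds for $\E\|\mu_\Lambda^\tau-\mu^\circ\|_\Omega$. It is summable over integer $\rho$. Hence the measures with free boundary conditions on $[-2n,2n]^d\cap\Zd$ converge almost surely to a limit $\mu$, which is a function of the couplings. It is a Gibbs measure, because the interaction has finite range. The integrand in \eqref{eq:final} depends on finitely many spins, so \eqref{eq:final} also holds with $\mu$ in place of $\mu_\Lambda^\tau$. The triangle inequality now gives \eqref{eq:main1}, as well as
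\begin{equation}\label{eq:pure}
\E\,\mu\big(\|\mu_{B_R}^\sigma-\mu\|_\Omega\big)\leq\exp\Big(-\frac{\rho}{W\log^{10}\rho}\Big).
\end{equation}
Letting $\rho\to\infty$, we see that almost surely the tail $\sigma$-field is independent of every finite set of spins under $\mu$. Thus $\mu$ is tail trivial and hence extremal \cite[Theorem 7.7]{Geo}. By \eqref{eq:main1}, the limit $\mu$ does not depend on the center of the cubes, so its law is translation invariant. Finally, for $|y|>2\rho$, we have $m_{0y}^2\leq|m_{0y}|\leq\mu(\|\mu_{B_R}^\sigma-\mu\|_\Omega)$, and \eqref{eq:main2} follows from \eqref{eq:pure}.
\end{proof}

\section{Computation of $\E\,m_{xy}^2$}\label{sec:two}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
We use Section \ref{sec:cav} with $s\equiv1$ and $T=1$, and with all replicas drawn from the same Gibbs measure in a large cube. By Theorem \ref{thm:main}, Lemma \ref{lm:SD} and Proposition \ref{prop:cav}(a) pass to the infinite volume limit $\nu=\E\,\mu^{\otimes\infty}$. This proves the bound on the overlap. By \eqref{eq:U}, it also gives $\nu[|U_x^{ab}|^p]\leq C_pD^{-p/2}$.

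Fix $y$ and put
\[
\Xi_x=\tfrac12(\sigma_x^1-\sigma_x^2)(\sigma_x^3-\sigma_x^4),\qquad G_x=\nu[\Xi_x\Xi_y]=\E\,m_{xy}^2.
\]
For $\varphi=\Xi_x$ in Lemma \ref{lm:SD}, we have $P_0=0$. The terms with $A'$ and $A''$ in \eqref{eq:M} cancel, and so
\[
P_1=\frac\alpha2\big(U_x^{13}-U_x^{14}-U_x^{23}+U_x^{24}\big)=\alpha\sum_{x'\neq x}S_{xx'}\Xi_{x'}.
\]
For $\varphi=\Xi_y^2$ we have $P_0=A$. Lemma \ref{lm:SD} with $M=1$ therefore gives $G_x=A\delta_{xy}+O(D^{-1/2})$ for all $x$.

For $x\neq y$, we apply the lemma at $x$ with $F=\Xi_y$ and $M=3$. This yields
\[
G_x=\alpha\sum_{x'\neq x}S_{xx'}G_{x'}+\nu[\Xi_yP_2]+O(D^{-3/2}).
\]
The polynomial $P_2$ is quadratic in $U_x$. Removing the site $y$ from $U_x$ changes $\nu[\Xi_yP_2]$ by $O(D^{-3/2})$. After that, we can apply the lemma at $y$ with $\varphi=\Xi_y$ and $M=1$. Since $P_0=0$, this shows that $\nu[\Xi_yP_2]=O(D^{-3/2})$. We also have $S_{xx}G_x=O(D^{-3/2})$. Altogether,
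\[
G=\alpha SG+f,\qquad f_y=A+O(D^{-1/2}),\qquad f_x=O(D^{-3/2})\ \text{ for }x\neq y.
\]
Since $G$ is bounded and $S$ is stochastic, $G=\sum_{n\geq0}\alpha^nS^nf$. The bound \eqref{eq:profile} follows, because $(S^n)_{xy}\leq C/D$ for all $n\geq1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:chi}]
Let $\rho=W\log^{12}W$. We sum \eqref{eq:profile} over $0<|y|\leq\rho$ and add $\E\,m_{00}^2=A+O(D^{-1/2})$. The errors add up to $O(D^{-1/2}\log^{12d}W)$. The main terms add up to $A/(1-\alpha)$ with a negligible error, since $(S^n)_{0y}=0$ for $|y|>2nW$. For $|y|>\rho$, the bound \eqref{eq:main2} gives $\E\,m_{0y}^2\leq\exp(-C^{-1}\log^2|y|)$. The sum of these terms is negligible.
\end{proof}

\end{document}
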